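\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\qf}[1]{\langle w|#1|w\rangle}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\DB}{\mathrm{D}_{\mathrm{B}}}
\newcommand{\Fid}{\mathrm{F}}

\title{Bounded entanglement is not enough for optimal\\ relative-error tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelecanos, Spilecki, Tang, and Wright showed that one joint measurement on $O(d/\delta)$ copies of a state $\rho$ estimates every probability $p=\qf{\rho}$ at once, to within $\sqrt{\delta(p+\delta)}$. We determine the cost of this guarantee when the copies are measured adaptively, at most $t$ at a time. For rank $r$ and small $\delta\le 1/r$, it is
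\[
\Theta\Big(\frac d\delta\Big(1+\frac{r}{\sqrt{1+tr\delta}}\Big)\Big)
\]
copies. In high dimension, matching their bound with $n\ge d^2$ copies therefore requires $t=\Omega(n)$, although $t=d^2$ always suffices for optimal tomography in trace distance.

The same tools settle two more problems for every $t$, up to constant factors. Tomography to infidelity $\eps$ takes $\Theta\big(\frac{dr}{\eps}(1+r/\sqrt{1+t\eps})\big)$ copies. Rank-$k$ principal component analysis in fidelity takes $\Theta\big(kd/\eps+k^2/\eps^2+k^2d/(\sqrt t\,\eps^2)\big)$ copies. For unrestricted measurements, the last result improves their bound of $O(kd/\eps^2)$ and gives the correct form of a conjecture of Pelecanos, Tan, Tang, and Wright.
\end{abstract}

\tableofcontents

\section{Introduction}

In 2026, Pelecanos, Spilecki, Tang, and Wright found a tomography algorithm that is most accurate on the least likely measurement outcomes~\cite{PSTW26}. Say that a Hermitian matrix $\hrho$ estimates a state $\rho\in\C^{d\times d}$ with \emph{floor} $\delta$ if
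\begin{equation}\label{eq:floor}
\big|\qf{(\hrho-\rho)}\big|\le\sqrt{\delta\,\big(\qf{\rho}+\delta\big)}\qquad\text{for all unit vectors }\ket w.
\end{equation}
Such an estimate gives every probability well above $\delta$ to small relative error. Their algorithm reaches floor $O(d/n)$ from $n$ copies. This ``relative error bound'' is the key step in their improvement on the Keyl--Werner algorithm. It also yields their results on $\chi^2$-divergence and principal component analysis.

Their algorithm measures all $n$ copies together. For the older goal of learning in trace distance, that much entanglement is known to be unnecessary. Unrestricted measurements learn a rank-$r$ state to trace distance $\eps$ with $\Theta(dr/\eps^2)$ copies~\cite{HHJ+16,OW16,SSW25}. Chen, Li, and Liu~\cite{CLL24} studied \emph{$t$-copy protocols}, which measure batches of at most $t$ copies and keep only classical information between batches. After further progress in~\cite{PSW25,PSTW25}, the tradeoff was settled by Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR26} and, for all ranks, by Nayak and Zhou~\cite{NZ26}:
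\begin{equation}\label{eq:trace}
n=\Theta\Big(\frac{dr}{\eps^2}\Big(1+\frac r{\sqrt t}\Big)\Big).
\end{equation}
So batches of $d^2$ copies are as good as any, however high the accuracy. One might expect the same of~\eqref{eq:floor}, and this is the question we take up.
\begin{center}
\emph{How many copies must be measured together to obtain a relative error bound?}
\end{center}

\subsection{Relative error with $t$-copy measurements}

Our main result gives the whole tradeoff. In all theorems of this section, $d\ge2$, the parameters $1\le r\le d$ and $t\ge1$ are arbitrary, and $\delta$ and $\eps$ are at most a small universal constant. Protocols may be adaptive and must succeed with probability $0.99$.

\begin{theorem}[Relative-error tomography]\label{thm:main}
Let $r_\delta=\min\{r,1/\delta\}$. The number of copies that a $t$-copy protocol needs to estimate every state of rank at most $r$ with floor $\delta$ is
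\[
n=\Theta\Big(\frac d\delta\Big(1+\frac{r_\delta}{\sqrt{1+t\,r_\delta\,\delta}}\Big)\Big).
\]
\end{theorem}

Unlike in~\eqref{eq:trace}, the value of a batch depends on the accuracy. Take $r=d$ and $t\le n$, and solve for $\delta$ in the range $\delta\le1/d$. The best possible floor is
\[
\Theta\Big(\frac dn\cdot\min\Big\{d,\ \Big(\frac nt\Big)^{1/3}\Big\}\Big).
\]
Single-copy measurements thus satisfy a relative error bound too, with $d^2/n$ in place of $d/n$. Batches of up to $n/d^3$ copies improve on this by at most a constant factor. For large $d$ and $n\ge d^2$, the floor $O(d/n)$ of~\cite{PSTW26} requires $t=\Omega(n)$.

\paragraph{Comparison to related results.}
The upper bound for unrestricted $t$ is the theorem of~\cite{PSTW26}. We know of no earlier tight bound on the floor for restricted $t$. Our algorithm is built on a version of the estimator $\mathbf{Mix}^+(\mathcal A_{\mathrm{GPS}})$ of~\cite{PSTW25}. A footnote in~\cite{PSTW26} leaves open whether concentration bounds for that estimator would improve any of their results. We prove such a bound for our version, and it is the source of the factors $\sqrt t$ in our upper bounds.

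\subsection{Applications}

\paragraph{Learning in fidelity.}
Write $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Unrestricted measurements reach infidelity $\eps$ with $\Theta(dr/\eps)$ copies~\cite{PSW25,SSW25}. Adaptive single-copy measurements do so with $\widetilde O(dr^2/\eps)$ copies~\cite{CHL+23,FO24}. We remove the logarithmic factors from the second bound and fill in the range between the two.

\begin{theorem}[Fidelity tomography]\label{thm:fid}
The number of copies that a $t$-copy protocol needs to output a state $\hrho$ with $1-\Fid(\rho,\hrho)\le\eps$, for every $\rho$ of rank at most $r$, is
\[
n=\Theta\Big(\frac{dr}{\eps}\Big(1+\frac r{\sqrt{1+t\eps}}\Big)\Big).
\]
\end{theorem}

At $t=1$ and $t=\infty$, this is~\eqref{eq:trace} with $\eps^2$ replaced by $\eps$. That substitution fails in between. Joint measurements give no asymptotic advantage until $t$ exceeds $1/\eps$, and they give their full advantage only at $t\approx r^2/\eps$.

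\paragraph{Principal component analysis.}
Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\rho$, and let $\DB$ denote the Bures distance. \emph{Fidelity PCA} asks for a positive semidefinite (PSD) matrix $\widehat\sigma$ of rank at most $k$ with
\begin{equation}\label{eq:pca}
\DB(\rho,\widehat\sigma)^2\le\alpha_{k+1}+\dots+\alpha_d+\eps.
\end{equation}
Pelecanos, Tan, Tang, and Wright~\cite{PTTW25} conjectured that $\widetilde O(kd/\eps)$ copies suffice. In~\cite[Section 6.2]{PSTW26}, the conjecture is refuted by an $\Omega(1/\eps^2)$ lower bound for qubits. The Bures PCA theorem of the same section gives an upper bound of $O(kd/\eps^2)$. We show that, for unrestricted measurements, the conjecture was missing only an additive term that is independent of $d$.

\begin{theorem}[Fidelity PCA]\label{thm:pca}
For $1\le k\le d/2$, the number of copies that a $t$-copy protocol needs to achieve~\eqref{eq:pca} for every state $\rho$ is
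\[
n=\Theta\Big(\frac{kd}\eps+\frac{k^2}{\eps^2}+\frac{k^2d}{\sqrt t\,\eps^2}\Big).
\]
The same holds for finding a rank-$k$ projector $\hPi$ with $\tr(\hPi\rho)\ge\alpha_1+\dots+\alpha_k-\eps$. The upper bound is attained by a nonadaptive protocol.
\end{theorem}

For example, finding an $\eps$-approximate top eigenvector takes $\Theta(d/\eps+1/\eps^2)$ copies with unrestricted measurements and $\Theta(d/\eps^2)$ copies with single-copy measurements. No spectral gap is assumed.\footnote{For unrestricted measurements, it appears that an upper bound of this order for the projector problem can also be extracted from the analysis of Keyl's measurement in~\cite{OW16}. We have not seen it stated.}

The upper bound comes from a new form of the relative error bound. Inequality~\eqref{eq:floor} says that the error is small when $\ket w$ is close to the kernel of $\rho$. In fact the error is small when $\ket w$ is close to any given eigenspace.

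\begin{theorem}[A centered relative error bound]\label{thm:centered}
Let $t$ divide $n$. There is a nonadaptive $t$-copy protocol on $n$ copies whose output $\hrho$ has the following property. For each fixed $\theta\in[0,1]$, with probability at least $0.995$, all unit vectors $\ket w$ satisfy
\[
\big|\qf{(\hrho-\rho)}\big|\le C\bigg(\sqrt{\frac dn\,\qf{K_\theta}}+\frac dn+\frac1{\sqrt n}+\sqrt{\frac d{n\sqrt t}}\bigg),\qquad\text{where }K_\theta=|\rho-\theta I|.
\]
Here $C$ is a universal constant. When $t=n$, the last term is at most the sum of the two before it.
\end{theorem}

\subsection{Open problems}

\paragraph{Quantum memory.}
Our lower bounds hold in the standard $t$-copy model, in which every copy in a batch counts toward $t$. They do not cover a device that filters a long stream of copies and stores $t$ of them. We do not know the optimal floor for such a device.

\paragraph{Rounds of adaptivity.}
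The protocol for Theorem~\ref{thm:main} changes its measurement $O(\log(1/\delta))$ times. We do not know the tradeoff when the number of rounds is fixed.

\section{Technical overview}

\paragraph{Where the tradeoff comes from.}
Suppose that $\rho$ has one large eigenvalue and about $r$ eigenvalues that are a large constant multiple of $\delta$. An estimate with floor $\delta$ must locate the small eigenspace. But a batch of $t$ copies contains only about $tr\delta$ copies from that eigenspace. The useful batch size is therefore $1+tr\delta$, which is the quantity under the square root in Theorem~\ref{thm:main}.

\paragraph{Noise in one batch.}
Suppose we pass each copy through a filter $F$ and keep the survivors. These are described by the subnormalized state $\tau=F\rho F$, of trace $\mu$. We construct an unbiased estimator of $\tau$ whose $(a,b)$ entry concentrates as if it had variance
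\[
\frac1n\Big(\tau_{aa}+\tau_{bb}+\min\big\{\mu,\sqrt{\mu/t}\big\}\Big).
\]
The first two terms are the ones that a relative error bound allows. The third is the same in every direction, so it hides the small eigenvalues. Filtering out the large eigenvalues reduces $\mu$, and with it this term.

\paragraph{All scales at once.}
The single-copy algorithms of~\cite{CHL+23,FO24} treat the scales of the spectrum one after another, and they lose logarithmic factors. We treat all scales with one instrument. The filter for scale $p$ discards the eigenvalues below $p$ and attenuates each eigenvalue above $p$ down to about $p$. An eigenvector with eigenvalue $\sigma_a$ then sends only a fraction of about $p/\sigma_a$ of its copies to scale $p$. These fractions form a geometric series, so every scale can use the same copies.

The filters require a rough estimate of $\rho$, which we get by running the algorithm with floor $2\delta$. This kind of recursive preconditioning is familiar from private covariance estimation~\cite{KLSU19}. To pass from one direction to all directions, we use the Sylvester rescaling of~\cite[Section 4.3]{PSTW26}.

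\paragraph{Centering.}
Away from the spectral window $(\theta/2,2\theta)$, the matrix $\rho$ is at most a constant times $|\rho-\theta I|$. Inside the window there are at most $2/\theta$ eigenvalues, so the error there is about $\sqrt{\theta\cdot(1/\theta)/n}=1/\sqrt n$. This gives Theorem~\ref{thm:centered}. For PCA we center at $\theta=\alpha_{k+1}$, as in the classical excess risk analysis of Reiss and Wahl~\cite{RW20}.

\paragraph{Lower bounds.}
We bound the Fisher information that one batch carries about an unknown subspace. Fisher information adds over adaptively chosen batches, and integration by parts on the unitary group turns the total into a bound on the achievable overlap. Fisher information bounds for restricted measurements go back to Gill and Massar~\cite{GM00}, and they are used for $t$-copy tomography in~\cite{KLMR26}. The integration by parts is a van Trees inequality on a group, as in~\cite{Wah21}. We need a one-batch bound that is sharp when the two eigenspaces have very different weights, and this is Lemma~\ref{lem:fisher}.

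\section{Preliminaries}

\subsection{Notation and model}

We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\preceq$ for the PSD order, and we set $\alpha_{d+1}=0$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

At each step, a \emph{$t$-copy protocol} chooses a number $1\le s\le t$ and a POVM on $s$ fresh copies of $\rho$. Both choices may depend on earlier outcomes and on private randomness. Only the outcome is kept. The protocol \emph{uses $n$ copies} if its batch sizes always sum to at most $n$.

\subsection{Weak Schur sampling}

Let $\Pi_\lambda$ be the Schur--Weyl projectors on $(\C^d)^{\otimes s}$. They are indexed by the partitions $\lambda$ of $s$ with $\ell(\lambda)\le d$ rows, and they commute with $X^{\otimes s}$ for every matrix $X$. Let $\gamma_\ell$ be the law of $W=GG^\dagger$, where $G$ is a $d\times\ell$ matrix of independent standard complex Gaussians.

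\begin{fact}\label{fact:sw}
\leavevmode
\begin{enumerate}
\item Measure $\{\Pi_\lambda\}$ on $s$ copies of a state, and separately draw a word of $s$ independent letters from its spectrum. Then $\lambda_1$ has the law of the length of the longest weakly increasing subsequence of the word. Likewise, $\ell(\lambda)$ has the law of the length of the longest strictly decreasing subsequence.
\item For a unit vector $u$, let $N_u$ be the sum of $\ket u\bra u$ over the $s$ tensor factors. Then $N_u\preceq\sum_\lambda\lambda_1\Pi_\lambda$.
\item On the range of $\Pi_\lambda$, the operator $\E_{W\sim\gamma_\ell}W^{\otimes s}$ is the scalar $\prod_{(i,j)\in\lambda}(\ell+j-i)$.
\end{enumerate}
\end{fact}

Item 1 is the RSK description of weak Schur sampling combined with Schensted's theorem; see~\cite[Section 2]{OW16} and~\cite{Ful97}. Item 2 says that no weight of the representation $\lambda$ has an entry above $\lambda_1$. Item 3 is Wick's formula, which gives $\sum_{\pi\in S_s}\ell^{\mathrm{cycles}(\pi)}\pi$, followed by the content formula for this central element.

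\subsection{Bures distance}

For PSD matrices, $\DB(A,B)^2=\tr A+\tr B-2\Fid(A,B)$. This is a metric, and
\begin{equation}\label{eq:bures}
\DB(A,B)=\min\big\{\|X-Y\|_2:\ XX^\dagger=A,\ YY^\dagger=B\big\},
\end{equation}
where $X$ and $Y$ range over matrices of a common shape~\cite{BJL19}. In particular, $\DB(A,A+LL^\dagger)\le\|L\|_2$, as one sees by taking $X=[\sqrt A,\,0]$ and $Y=[\sqrt A,\,L]$. If $\sigma$ is supported on the range of a projector $\Pi$, then $\Fid(\rho,\sigma)=\Fid(\Pi\rho\Pi,\sigma)$, and so
\begin{equation}\label{eq:pyth}
\DB(\rho,\sigma)^2=1-\tr(\Pi\rho)+\DB(\Pi\rho\Pi,\sigma)^2.
\end{equation}

\section{Observable concentration for $t$-copy measurements}

\subsection{One batch}

\begin{definition}[Batch measurement]
Given $s\ge1$ copies of a state, measure $\{\Pi_\lambda\}$ and put $\ell=\ell(\lambda)$. Then measure
\[
\big\{c_\lambda^{-1}\,\Pi_\lambda W^{\otimes s}\,\gamma_\ell(dW)\big\},\qquad c_\lambda=\prod_{(i,j)\in\lambda}(\ell+j-i)>0,
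\]
and output $Y=W-\ell I$. If $s=0$, output $Y=0$.
\end{definition}

The second step is a POVM on the range of $\Pi_\lambda$ by Fact~\ref{fact:sw}. Up to a Gamma-distributed rescaling of $W$, this is the measurement in $\mathbf{Mix}^+(\mathcal A_{\mathrm{GPS}})$~\cite{PSTW25}. Such a rescaling is used as a proof device in~\cite[Section 4.1]{PSTW26}, and we have made it part of the estimator.

\begin{lemma}\label{lem:batch}
Let $Y$ be the output on $s$ copies of a state $\omega$. For every Hermitian $S$ with $\|S\|_2\le1/2$,
\[
\E e^{\tr(SY)}\le\big(1+\tr(\omega S)+2\tr(\omega S^2)\big)^s\cdot\exp\big(4\sqrt s\,\|S\|_2^2\big).
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Put $B=(I-S)^{-1}$ and $\psi=\log\det B-\tr S$. Since $\|S\|_\infty\le1/2$, we have $B\preceq I+S+2S^2$ and $0\le\psi\le\|S\|_2^2$.

By a Gaussian change of variables, the measure $e^{\tr(SW)}\gamma_\ell(dW)$ is $(\det B)^\ell$ times the law of $B^{1/2}WB^{1/2}$ under $\gamma_\ell$. Item 3 of Fact~\ref{fact:sw} then gives the exact formula
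\[
\E e^{\tr(SY)}=\sum_\lambda e^{\ell(\lambda)\psi}\,\tr\big(\Pi_\lambda(B^{1/2}\omega B^{1/2})^{\otimes s}\big)=\tr(\omega B)^s\cdot\E e^{\ell'\psi}.
\]
Here $\ell'$ is the number of rows obtained by weak Schur sampling on $s$ copies of $B^{1/2}\omega B^{1/2}/\tr(\omega B)$.

Any $m$ given positions of a random word are strictly decreasing with probability at most $1/m!$. So item 1 gives $\Pr[\ell'\ge m]\le s^m/(m!)^2$, whatever the spectrum is. Hence
\[
\E e^{\ell'}\le\sum_{m\ge0}\frac{(es)^m}{(m!)^2}\le e^{2\sqrt{es}}\le e^{4\sqrt s}.
\]
As $0\le\psi\le1$, Jensen's inequality gives $\E e^{\ell'\psi}\le e^{4\sqrt s\,\psi}$.
\end{proof}

\subsection{Filtered batches}

\begin{definition}[Filtered estimators]\label{def:filter}
Let $F_0,\dots,F_J$ be PSD matrices with $\sum_jF_j^2\preceq I$, and let $t$ divide $n$. Do the following to each of $n/t$ batches of $t$ copies.
\begin{enumerate}
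\item Apply to each copy the instrument with Kraus operators $F_0,\dots,F_J$ and $(I-\sum_jF_j^2)^{1/2}$. Discard the copies that give the last outcome.
\item For each $j$, apply the batch measurement to the copies that gave outcome $j$, obtaining $Y_j$.
\end{enumerate}
Let $\widehat\tau_j$ be $1/n$ times the sum of the matrices $Y_j$ over all batches.
\end{definition}

Together, the two steps form a single POVM on $t$ copies. Write
\[
\tau_j=F_j\rho F_j,\qquad\mu_j=\tr\tau_j,\qquad\varphi(\mu)=\min\{\mu,\sqrt{\mu/t}\}.
\]

\begin{proposition}\label{prop:filter}
For all Hermitian $O_0,\dots,O_J$ with $\|O_j\|_2\le n/2$,
\[
\log\E\exp\Big(\sum_j\tr\big(O_j(\widehat\tau_j-\tau_j)\big)\Big)\le\frac1n\sum_j\Big(2\tr(\tau_jO_j^2)+32\,\varphi(\mu_j)\,\|O_j\|_2^2\Big).
\]
\end{proposition}

\begin{proof}
Indices with $\mu_j=0$ contribute nothing, so we omit them. Put
\[
S_j=O_j/n,\qquad z_j=\|S_j\|_2^2\le\tfrac14,\qquad g_j=\tr\big(\tau_j(S_j+2S_j^2)\big)/\mu_j\in(-1,1].
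\]
Choose $(x_j,y_j)=(1,0)$ if $t\mu_j\le1$, and $(x_j,y_j)=(1/\sqrt{t\mu_j},\sqrt{t\mu_j})$ otherwise. In both cases,
\[
\sqrt s\le x_js+y_j\ \text{ for all integers }s\ge0,\qquad x_j\le1,\qquad tx_j\mu_j+y_j\le2t\varphi(\mu_j).
\]

Consider one batch, and let $s_j$ be the number of copies that give outcome $j$. Given these counts, the $Y_j$ are independent, and $Y_j$ comes from $s_j$ copies of $\tau_j/\mu_j$. We apply Lemma~\ref{lem:batch} and then average over the multinomial counts:
\begin{align*}
\E e^{\sum_j\tr(S_jY_j)}
&\le e^{4\sum_jy_jz_j}\cdot\E\prod_j\big((1+g_j)e^{4x_jz_j}\big)^{s_j}\\
&=e^{4\sum_jy_jz_j}\cdot\Big(1+\sum_j\mu_j\big((1+g_j)e^{4x_jz_j}-1\big)\Big)^t.
\end{align*}
Since $4x_jz_j\le1$ and $1+g_j\le2$, we have $(1+g_j)e^{4x_jz_j}-1\le g_j+16x_jz_j$. Therefore
\[
\log\E e^{\sum_j\tr(S_j(Y_j-t\tau_j))}\le t\sum_j\big(2\tr(\tau_jS_j^2)+32\varphi(\mu_j)z_j\big).
\]
Summing over the $n/t$ independent batches proves the claim.
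\end{proof}

\subsection{From observables to all directions}

The next lemma is the argument of~\cite[Section 4.3]{PSTW26}, stated for a general weight matrix $\sigma$.

\begin{lemma}\label{lem:uniform}
Let $\sigma\succ0$ be a fixed $d\times d$ matrix, let $\delta,u>0$, and let $N\ge400(d+u)/\delta$. Suppose that a random Hermitian matrix $\Delta$ satisfies
\begin{equation}\label{eq:profile}
\log\E e^{\tr(O\Delta)}\le\frac{\tr(\sigma O^2)}N\qquad\text{for all Hermitian $O$ with }\tr(\sigma O^2)\le\delta N^2.
\end{equation}
Then with probability at least $1-e^{-u}$, all unit vectors $\ket w$ satisfy $|\qf{\Delta}|\le\sqrt{\delta\,\qf{\sigma}}$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_a$, and put $M_{ab}=2\Delta_{ab}/(\sqrt{\sigma_a}+\sqrt{\sigma_b})$. Then $\Delta=(\sqrt\sigma M+M\sqrt\sigma)/2$, so $|\qf\Delta|\le\|M\|_\infty\sqrt{\qf\sigma}$. It remains to show that $\|M\|_\infty\le\sqrt\delta$.

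For a fixed unit vector $w$, we have $\qf M=\tr(O_w\Delta)$, where $(O_w)_{ab}=2w_a\overline{w_b}/(\sqrt{\sigma_a}+\sqrt{\sigma_b})$. Also,
\[
\tr(\sigma O_w^2)=\sum_{a,b}\sigma_a|(O_w)_{ab}|^2\le4.
\]
So~\eqref{eq:profile} applies to $O=\pm xO_w$ with $x=N\sqrt\delta/16$, and Markov's inequality gives
\[
\Pr\big[|\qf M|\ge\sqrt\delta/2\big]\le2\exp\big(4x^2/N-x\sqrt\delta/2\big)=2e^{-N\delta/64}.
\]
The unit sphere of $\C^d$ has a $1/4$-net of size at most $9^{2d}$, and $\|M\|_\infty$ is at most twice the maximum of $|\qf M|$ over this net~\cite[Chapter 4]{Ver18}. The failure probability is thus at most $2\cdot81^d\,e^{-N\delta/64}\le e^{-u}$.
\end{proof}

\section{Relative-error tomography with $t$-copy measurements}

In this section we prove the upper bound in Theorem~\ref{thm:main}. Put
\[
R(\delta)=1+\min\Big\{r_\delta,\ \sqrt{\frac{r_\delta}{t\delta}}\Big\}.
\]
This is within a constant factor of $1+r_\delta/\sqrt{1+tr_\delta\delta}$, and it is nonincreasing in $\delta$. The algorithm halves the floor repeatedly, using the round shown in Figure~\ref{fig:round}.

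\begin{figure}[ht]
\fbox{\parbox{0.97\linewidth}{
Given $\delta\in(0,1)$, an estimate $\widetilde\rho$ with floor $2\delta$, and $n$ fresh copies of $\rho$, where $t$ divides $n$:
\begin{enumerate}
\item Put $\sigma=2\widetilde\rho+5\delta I$. If $\sigma\not\succeq\delta I$, output $0$. Otherwise work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_a$.
\item For $j\ge0$, put $p_j=2^j\delta$. The \emph{level} of an index $a$ is the largest $j$ with $p_j\le\sigma_a$.
\item Compute the estimators $\widehat\tau_j$ of Definition~\ref{def:filter} for the nonzero filters among
\[
F_j=\sum_{a:\,\sigma_a\ge p_j}\sqrt{\frac{p_j}{2\sigma_a}}\ \ket a\bra a.
\]
\item Output the matrix with entries $\hrho_{ab}=(\widehat\tau_j)_{ab}\big/\big((F_j)_{aa}(F_j)_{bb}\big)$, where $j$ is the smaller of the levels of $a$ and $b$.
\end{enumerate}}}
\caption{One round of the algorithm.}\label{fig:round}
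\end{figure}

The filters satisfy $\sum_jF_j^2\preceq I$, because $\sum_{j:\,p_j\le\sigma_a}p_j\le2\sigma_a$ for every $a$.

\begin{proposition}[One round]\label{prop:round}
Suppose that $\rho$ has rank at most $r$ and that $\widetilde\rho$ has floor $2\delta$. If $n\ge CR(\delta)(d+u)/\delta$, then the output of Figure~\ref{fig:round} has floor $\delta$ with probability at least $1-e^{-u}$.
\end{proposition}

We deduce the theorem first and then prove the proposition.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\delta_i=2^i\delta$, and let $m$ be the least integer with $2\delta_m\ge1$. The zero matrix has floor $2\delta_m$. Starting from it, run one round for each $i=m,m-1,\dots,0$, with floor $\delta_i$ and with $u_i=u+i+1$ in place of $u$. The probability that some round fails is at most $\sum_ie^{-u_i}\le e^{-u}$.

In round $i$, use batches of size $\min\{t,\lceil d/\delta_i\rceil\}$. If this size is smaller than $t$, then the corresponding value of $R$ is at most $2$. In either case, rounding the number of copies up to a multiple of the batch size costs $O(d/\delta_i)$ copies. The total number of copies is at most
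\[
\sum_{i\ge0}\frac{CR(\delta)\,(d+u+i+1)}{2^i\delta}=O\Big(\frac{R(\delta)\,(d+u)}\delta\Big).
\]
Taking $u=5$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Write $R=R(\delta)$. By the AM--GM inequality, $|\qf{(\widetilde\rho-\rho)}|\le\frac12\qf\rho+2\delta$ for all unit $w$. Hence
\begin{equation}\label{eq:sandwich}
\rho+\delta I\preceq\sigma\preceq9(\rho+\delta I).
\end{equation}

We first bound the filtered states. We have $\tau_j\preceq F_j\sigma F_j\preceq(p_j/2)I$. Also $F_j^2\preceq p_j\sigma^{-1}\preceq p_j(\rho+\delta I)^{-1}$, so
\[
\mu_j\le p_j\sum_i\frac{\alpha_i}{\alpha_i+\delta}\le p_jr_\delta.
\]
Since $p_j\ge\delta$, it follows that $\varphi(\mu_j)\le p_j(R-1)$. Thus every Hermitian $O_j$ satisfies
\begin{equation}\label{eq:level}
2\tr(\tau_jO_j^2)+32\varphi(\mu_j)\|O_j\|_2^2\le32R\,p_j\|O_j\|_2^2.
\end{equation}

Now fix a Hermitian $O$. Let $O_j$ have entry $O_{ab}/((F_j)_{aa}(F_j)_{bb})$ at each pair $(a,b)$ whose smaller level is $j$, and zero elsewhere. Since $(\tau_j)_{ab}=(F_j)_{aa}\,\rho_{ab}\,(F_j)_{bb}$,
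\[
\tr\big(O(\hrho-\rho)\big)=\sum_j\tr\big(O_j(\widehat\tau_j-\tau_j)\big).
\]
A pair whose smaller level is $j$ has $\min\{\sigma_a,\sigma_b\}<2p_j$. For such a pair,
\[
p_j\,|(O_j)_{ab}|^2=\frac{4\sigma_a\sigma_b}{p_j}\,|O_{ab}|^2\le8(\sigma_a+\sigma_b)\,|O_{ab}|^2.
\]
Each pair belongs to exactly one $j$, so summing over pairs gives
\begin{equation}\label{eq:sum}
\sum_jp_j\|O_j\|_2^2\le16\tr(\sigma O^2).
\end{equation}

Put $N=n/(512R)$, and suppose that $\tr(\sigma O^2)\le\delta N^2$. By~\eqref{eq:sum}, each $\|O_j\|_2$ is at most $4N\le n/2$. Proposition~\ref{prop:filter}, together with~\eqref{eq:level} and~\eqref{eq:sum}, then gives
\[
\log\E e^{\tr(O(\hrho-\rho))}\le\frac{512R}n\tr(\sigma O^2)=\frac{\tr(\sigma O^2)}N.
\]
For $C$ large enough, Lemma~\ref{lem:uniform} applies with $\delta/9$ in place of $\delta$. With probability at least $1-e^{-u}$, it gives
\[
|\qf{(\hrho-\rho)}|\le\sqrt{(\delta/9)\,\qf\sigma}\le\sqrt{\delta\,(\qf\rho+\delta)}
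\]
for all unit $w$, where the last step uses~\eqref{eq:sandwich}.
\end{proof}

\section{Further applications}

\subsection{The centered relative error bound}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
Use Definition~\ref{def:filter} with the single filter $F_0=I$, and output $\hrho=\widehat\tau_0$. Put $\Delta=\hrho-\rho$, $\eta=1/\sqrt t$, and $N=n/32$. By Proposition~\ref{prop:filter},
\begin{equation}\label{eq:plain}
\log\E e^{\tr(O\Delta)}\le\frac{2\tr(\rho O^2)+32\eta\|O\|_2^2}n\qquad\text{whenever }\|O\|_2\le N.
\end{equation}
Work in an eigenbasis of $\rho$, and write $\kappa_a=|\alpha_a-\theta|$. Let $Q$ project onto the indices in the window $\theta/2<\alpha_a<2\theta$. Its rank $m$ satisfies $m\le d$ and $m\theta\le2$. We bound $\Delta-Q\Delta Q$ and $Q\Delta Q$ separately.

If $a$ is outside the window, then $\alpha_a\le2\kappa_a$ and $\theta\le2\kappa_a$. Since $\alpha_b\le\theta+\kappa_b$, this gives $\alpha_a+\alpha_b\le4(\kappa_a+\kappa_b)$ for every $b$. So $O'=O-QOQ$ satisfies
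\[
\tr(\rho O'^2)\le4\tr(K_\theta O^2),\qquad\|O'\|_2\le\|O\|_2,\qquad\tr(O'\Delta)=\tr\big(O(\Delta-Q\Delta Q)\big).
\]
Put $\delta_1=400(d+6)/N$ and $\sigma=K_\theta+(\eta+\delta_1)I$. The condition $\tr(\sigma O^2)\le\delta_1N^2$ implies $\|O\|_2\le N$. Hence~\eqref{eq:plain}, applied to $O'$, shows that $\Delta-Q\Delta Q$ satisfies~\eqref{eq:profile}. By Lemma~\ref{lem:uniform}, except with probability $e^{-6}$,
\[
|\qf{(\Delta-Q\Delta Q)}|\le\sqrt{\delta_1\big(\qf{K_\theta}+\eta+\delta_1\big)}\qquad\text{for all unit }w.
\]

If $m>0$, we apply the lemma again on the range of $Q$, where $\tr(\rho O^2)\le2\theta\|O\|_2^2$. Take $\delta_2=400(m+6)/N$ and $\sigma=(\theta+\eta+\delta_2)I$. Except with probability $e^{-6}$,
\[
\|Q\Delta Q\|_\infty\le\sqrt{\delta_2(\theta+\eta+\delta_2)}.
\]
Finally, $\delta_2\le\delta_1=O(d/n)$ and $\delta_2\theta=O(1/n)$. Adding the two bounds proves the theorem, since $2e^{-6}<0.005$.
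\end{proof}

\subsection{Fidelity tomography and principal component analysis}

Both applications use the same deterministic lemma. The second half of its proof adapts the row-by-row estimate in~\cite[Section 6.2]{PSTW26}.

\begin{lemma}\label{lem:round}
Let $1\le k\le d$. Suppose that for both $\theta=0$ and $\theta=\alpha_{k+1}$,
\[
|\qf{(\hrho-\rho)}|\le\sqrt{\delta\,(\qf{K_\theta}+\delta)}\qquad\text{for all unit }w.
\]
Let $\hPi$ project onto the top $k$ eigenvectors of $\hrho$, and put $\widehat\sigma=\hPi(\hrho+\delta I)\hPi$. Then $\widehat\sigma$ is PSD, and
\[
\tr(\hPi\rho)\ge\sum_{i\le k}\alpha_i-4k\delta,\qquad\DB(\rho,\widehat\sigma)^2\le\sum_{i>k}\alpha_i+13k\delta.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fid}]
Take $k=r$. Then $\alpha_{k+1}=0$, so the hypothesis of Lemma~\ref{lem:round} just says that $\hrho$ has floor $\delta$. Write $\widehat\sigma=x^2\overline\sigma$, where $\overline\sigma$ is a state and $x\ge0$, and put $f=\Fid(\rho,\overline\sigma)$. Then
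\begin{equation}\label{eq:floor-fid}
1-f\le1-f^2\le1+x^2-2xf=\DB(\rho,\widehat\sigma)^2\le13r\delta.
\end{equation}
Now apply Theorem~\ref{thm:main} with $\delta=\eps/(13r)$, for which $r_\delta=r$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pca}]
Let $n$ be a large constant times the stated bound. If $t\le n$, round $n$ up to a multiple of $t$. Otherwise use a single batch of $n$ copies. In both cases, the last three terms in Theorem~\ref{thm:centered} sum to an arbitrarily small constant times $\eps/k$. Apply that theorem with $\theta=0$ and with $\theta=\alpha_{k+1}$. With probability at least $0.99$, the hypothesis of Lemma~\ref{lem:round} holds with $\delta=\eps/(13k)$, and the lemma gives both guarantees.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Pi$ project onto the top $k$ eigenvectors of $\rho$. Put $D=\hPi-\Pi$, $\theta=\alpha_{k+1}$, and $\mathcal E=-\tr(\rho D)$. The matrix $K_\theta$ commutes with $\Pi$, and $K_\theta(2\Pi-I)=\rho-\theta I$. Using $\tr D=0$, we get
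\[
\tr(K_\theta D^2)=\tr(K_\theta\Pi)-\tr\big(K_\theta(2\Pi-I)\hPi\big)=\tr\big((\rho-\theta I)(\Pi-\hPi)\big)=\mathcal E.
\]
Take a spectral decomposition $D=\sum_ix_i\ket{w_i}\bra{w_i}$. It has at most $2k$ terms, and $|x_i|\le1$. Since $\tr(\hrho D)\ge0$, the Cauchy--Schwarz inequality gives
\[
\mathcal E\le\tr\big((\hrho-\rho)D\big)\le\sum_i|x_i|\sqrt{\delta\big(\bra{w_i}K_\theta\ket{w_i}+\delta\big)}\le\sqrt{2k\delta\,(\mathcal E+2k\delta)}.
\]
It follows that $\mathcal E\le4k\delta$, which is the first inequality.

For the rest, work on the range of $\hPi$. Put $A=\hPi(\rho+\delta I)\hPi$ and $H=\widehat\sigma-A$. The hypothesis for $\theta=0$ says that $|\qf H|\le\sqrt{\delta\qf A}$. The right side is at most $\qf A$, so $\widehat\sigma$ is PSD.

Choose an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_k$. The compression of $H$ to the indices $i,\dots,k$ has operator norm at most $\sqrt{\delta a_i}$, so $\sum_{j\ge i}|H_{ji}|^2\le\delta a_i$. Let $L$ be lower triangular, with $L_{ji}=H_{ji}/\sqrt{a_i}$ for $j>i$ and $L_{ii}=H_{ii}/(2\sqrt{a_i})$. Then $\|L\|_2^2\le k\delta$ and $H=L\sqrt A+\sqrt AL^\dagger$. Therefore
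\[
(\sqrt A+L)(\sqrt A+L)^\dagger=\widehat\sigma+LL^\dagger.
\]
By~\eqref{eq:bures}, consecutive matrices in the list
\[
\hPi\rho\hPi,\qquad A,\qquad\widehat\sigma+LL^\dagger,\qquad\widehat\sigma
\]
are within Bures distance $\sqrt{k\delta}$ of each other. So $\DB(\hPi\rho\hPi,\widehat\sigma)^2\le9k\delta$. Combining this with~\eqref{eq:pyth} and the first inequality finishes the proof.
\end{proof}

\section{Lower bounds}

All three lower bounds reduce to finding a random subspace.

\begin{proposition}\label{prop:subspace}
Let $1\le q\le D/2$, $D\le d$, and $a>b\ge0$. For a rank-$q$ projector $P$ on $\C^D$, consider the state
\[
\rho_P=\big(aP+b(I_D-P)\big)\oplus\rho',
\]
where $\rho'$ is a fixed PSD matrix on $\C^{d-D}$. Suppose that a $t$-copy protocol uses $n$ copies and outputs a rank-$q$ projector $\hPi$ on $\C^D$, with $\E\tr(\hPi P)\ge3q/4$ for Haar-random $P$. Then
\[
n\ge\frac{c\,Da}{(a-b)^2}\cdot\max\Big\{1,\frac q{1+\sqrt{taq}}\Big\}\qquad\text{and}\qquad n\ge\frac{c\,D^2b}{(a-b)^2\sqrt t}.
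\]
\end{proposition}

\subsection{The reductions}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fid}]
For $r\le2$, the claim is $n=\Omega(d/\eps)$. This holds even for unrestricted measurements. Indeed, infidelity $\eps$ implies trace distance at most $\sqrt{2\eps}$, and learning a pure state to a small trace distance $\gamma$ takes $\Omega(d/\gamma^2)$ copies~\cite{SSW25}.

Let $r\ge3$ and $\eps\le10^{-4}$. Take $D=d-1$, $q=\lfloor(r-1)/2\rfloor$, and $\mu=10^4\eps$. Consider the states $\rho_P=(\mu P/q)\oplus(1-\mu)$, which have rank at most $r$.

Suppose that $1-\Fid(\rho_P,\hrho)\le\eps$. By~\eqref{eq:bures}, we can write $\rho_P=XX^\dagger$ and $\hrho=YY^\dagger$ with $\|X-Y\|_2\le\sqrt{2\eps}$. Let $T$ be the projection onto $\C^D$. Then
\[
\|T\hrho T-\mu P/q\|_1\le\|T(X-Y)\|_2\big(\|TX\|_2+\|TY\|_2\big)\le\sqrt{2\eps}\,\big(2\sqrt\mu+\sqrt{2\eps}\big)\le\mu/20.
\]
Let $\hPi$ project onto the top $q$ eigenvectors of $T\hrho T$ in $\C^D$. We get
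\[
\frac\mu q\tr(\hPi P)\ge\tr(\hPi\hrho)-\frac\mu{20}\ge\tr(P\hrho)-\frac\mu{20}\ge0.9\mu.
\]
This happens with probability at least $0.99$, so $\E\tr(\hPi P)\ge3q/4$. Proposition~\ref{prop:subspace}, with $a=\mu/q$ and $b=0$, gives
\[
n\ge\frac{c\,Dq}\mu\max\Big\{1,\frac q{1+\sqrt{t\mu}}\Big\}=\Omega\Big(\frac{dr}\eps\Big(1+\frac r{\sqrt{1+t\eps}}\Big)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\delta\le10^{-4}/13$, and put $r'=\min\{r,\lfloor10^{-4}/(13\delta)\rfloor\}$. Then $r'=\Theta(r_\delta)$. By~\eqref{eq:floor-fid}, a protocol with floor $\delta$ learns states of rank at most $r'$ to infidelity $13r'\delta\le10^{-4}$. The lower bound just proved gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pca}]
Suppose that $\widehat\sigma$ satisfies~\eqref{eq:pca}, and let $\hPi$ be a rank-$k$ projector whose range contains its support. By~\eqref{eq:pyth}, $\tr(\hPi\rho)\ge\sum_{i\le k}\alpha_i-\eps$. So it is enough to treat the projector problem.

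Let $\eps\le1/20$. Take $D=d$, $q=k$, $b=(1-10\eps)/d$, and $a=b+10\eps/k$. A successful output satisfies $(a-b)(k-\tr(\hPi P))\le\eps$, that is, $\tr(\hPi P)\ge0.9k$. So Proposition~\ref{prop:subspace} applies. Since $db\ge1/2$, its first bound gives $n=\Omega(k^2/\eps^2+kd/\eps)$, and its second gives $n=\Omega(k^2d/(\sqrt t\,\eps^2))$.
\end{proof}

\subsection{Proofs of deferred results}

We write a POVM on $s$ copies as $M_x\,\nu(dx)$, where $\nu$ is its outcome distribution on the maximally mixed state. Its outcome density on $\rho$ is $p(x)=\tr(M_x\rho^{\otimes s})$. Let $\partial_{ji}p$ be the derivative of this polynomial in $\rho$ in the direction $\ket j\bra i$.

\begin{lemma}[Fisher information of one batch]\label{lem:fisher}
Let $\mathcal A$ and $\mathcal B$ be disjoint sets of vectors from an orthonormal eigenbasis of $\rho$. Suppose that those in $\mathcal A$ have eigenvalue $a>0$, and that those in $\mathcal B$ have eigenvalue $b\ge0$. Then every POVM on $s$ copies satisfies
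\[
\mathcal J:=\sum_{i\in\mathcal A,\,j\in\mathcal B}\int_{p>0}\frac{|\partial_{ji}p|^2}p\,d\nu\le\frac{Cs\,|\mathcal B|}a\cdot\min\big\{|\mathcal A|,\ 1+\sqrt{sa|\mathcal A|}\big\}.
\]
\end{lemma}

The lemma assumes no order between $a$ and $b$. Also, $\mathcal J$ is unchanged when $\mathcal A$ and $\mathcal B$ are swapped, because $\partial_{ij}p=\overline{\partial_{ji}p}$.

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
Write $P=UP_0U^\dagger$, where $U$ is Haar-random in $U(D)$ and $P_0$ projects onto the first $q$ coordinates. Let $p_U$ be the density of the whole transcript with respect to its law on the maximally mixed state. It is a product of one factor per batch, and each factor is a bounded polynomial in the entries of $U$ and $\overline U$.

For anti-Hermitian $X$, put $\mathsf D_Xg(U)=\frac d{dh}g(Ue^{hX})|_{h=0}$, and extend complex-linearly in $X$. By Haar invariance, $\int\mathsf D_Xg\,dU=0$. For $i\le q<j\le D$, take $X=\ket j\bra i$, and define the score $\xi_{ji}=\mathsf D_Xp_U/p_U$. Note that $\mathsf D_Xp_U=0$ wherever $p_U=0$, since $p_U\ge0$.

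Put $Z=U^\dagger\hPi U$. For a fixed transcript, $\mathsf D_XZ=ZX-XZ$, so $\mathsf D_XZ_{ji}=Z_{jj}-Z_{ii}$. Integrating by parts and then averaging over transcripts gives
\[
\E[Z_{ii}-Z_{jj}]=\E[Z_{ji}\,\xi_{ji}].
\]
Sum this over $i\le q<j$. The left side becomes $D\E\tr(\hPi P)-q^2\ge Dq/4$. If $Z_0$ is the upper-left $q\times q$ block of the projector $Z$, then $\sum_{i\le q<j}|Z_{ji}|^2=\tr(Z_0-Z_0^2)\le q/4$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vantrees}
\sum_{i\le q<j}\E|\xi_{ji}|^2\ge D^2q/4.
\end{equation}

Now fix $U$. Each score is a sum of one term per batch, and each term has mean zero given the earlier outcomes. Hence the second moments of the terms add. Moreover,
\[
\mathsf D_X\rho_P=(a-b)\,U\ket j\bra iU^\dagger\oplus0.
\]
So, given the earlier outcomes, a batch contributes $(a-b)^2\mathcal J$ to the left side of~\eqref{eq:vantrees}. Here $\mathcal A$ consists of the first $q$ columns of $U$ and $\mathcal B$ of the other columns. The batch sizes are at most $t$ and sum to at most $n$, so Lemma~\ref{lem:fisher} gives
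\[
\frac{D^2q}4\le Cn\,(a-b)^2\cdot\frac Da\cdot\min\big\{q,\ 1+\sqrt{taq}\big\}.
\]
This is the first bound. The second is trivial if $b=0$. If $b>0$, apply the lemma with $\mathcal A$ and $\mathcal B$ swapped, and use $b(D-q)\le1$. This gives $D^2q/4\le Cn(a-b)^2(q/b)(1+\sqrt t)$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
We may assume that $b>0$. Otherwise, apply the result to $(1-h)\rho+hI/d$, let $h\downarrow0$, and use Fatou's lemma. Put $\omega=\rho^{\otimes s}$ and $q=|\mathcal A|$. For vectors $v$ and $u$, let $E_{vu}$ be the sum of $\ket v\bra u$ over the $s$ tensor factors. The derivative of $\omega$ in the direction $\ket j\bra i$ can be written in two ways:
\[
\frac1aE_{ji}\,\omega=\frac1{\sqrt{ab}}\,\omega^{1/2}E_{ji}\,\omega^{1/2}.
\]
Each form gives a bound on $\mathcal J$.

\emph{First bound.} By Cauchy--Schwarz, $|\tr(M_xE_{ji}\omega)|^2\le p(x)\tr(M_xE_{ji}\omega E_{ij})$. Also $\tr(E_{ji}\omega E_{ij})=sa$, because the terms involving two different tensor factors vanish. Integrating over $x$ and summing over pairs gives
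\begin{equation}\label{eq:first}
\mathcal J\le s|\mathcal B|\,q/a.
\end{equation}

\emph{Second bound.} The matrices $\phi_x=\omega^{1/2}M_x\omega^{1/2}/p(x)$ are states, and their average under the outcome distribution is $\omega$. For fixed $j\in\mathcal B$,
\begin{equation}\label{eq:row}
\sum_{i\in\mathcal A}\Big|\frac{\partial_{ji}p(x)}{p(x)}\Big|^2=\frac1{ab}\max_u|\tr(\phi_xE_{ju})|^2\le\frac1{ab}\max_u\tr(\phi_xE_{ju}E_{uj}),
\end{equation}
where $u$ ranges over the unit vectors in $\operatorname{span}\mathcal A$. We will bound $E_{ju}E_{uj}$ by an operator that does not depend on $u$.

Use a product basis built from an orthonormal basis that contains $u$ and $j$. The operator $E_{uj}$ maps the joint eigenspace $(N_j,N_u)=(y,z)$ to the joint eigenspace $(y-1,z+1)$. It does so by a $0/1$ matrix with column sums $y$ and row sums $z+1$, whose squared norm is at most $y(z+1)$. Hence $E_{ju}E_{uj}\preceq N_j(N_u+I)$.

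Let $\Lambda$ be the following observable: find which copies lie in $\operatorname{span}\mathcal A$, perform weak Schur sampling on those copies, and report $\lambda_1$ (or $0$ if there are none). Item 2 of Fact~\ref{fact:sw} gives $N_u\preceq\Lambda$. Both of these operators commute with $N_j$, so
\[
E_{ju}E_{uj}\preceq N_j(\Lambda+I)\qquad\text{for every }u.
\]
Substitute this into~\eqref{eq:row}, average over $x$, and sum over $j$. Expanding $N_j$ over the $s$ copies gives
\begin{equation}\label{eq:second}
\mathcal J\le\frac1{ab}\sum_{j\in\mathcal B}\tr\big(\omega N_j(\Lambda+I)\big)=\frac{s|\mathcal B|}a\big(1+\E\Lambda'\big),
\end{equation}
where $\Lambda'$ is the value of the same observable on $s-1$ copies of $\rho$.

By item 1 of Fact~\ref{fact:sw}, $\Lambda'$ is distributed as the length of the longest weakly increasing subsequence with letters in $\mathcal A$, in a random word of length $s-1$. A union bound gives
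\[
\Pr[\Lambda'\ge m]\le\binom sm\binom{m+q-1}ma^m\le\Big(\frac{e^2sa\,(m+q)}{m^2}\Big)^m.
\]
This is at most $2^{-m}$ once $m\ge C(sa+\sqrt{saq})$, so $\E\Lambda'\le C(1+sa+\sqrt{saq})$.

If $sa\le q$, then $sa\le\sqrt{saq}$, and the lemma follows from~\eqref{eq:first} and~\eqref{eq:second}. If $sa>q$, then $q<\sqrt{saq}$, and it follows from~\eqref{eq:first} alone.
\end{proof}

\end{document}
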